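\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{Levenshtein's Sequence Reconstruction Problem and\\
Sharp Thresholds for Uniformly Random Supersequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polymer-based memories, a stored word has to be recovered from several erroneous copies. Suppose that a $q$-ary word of length $n$ is read $N$ times, and that each copy is chosen uniformly among the words obtainable with at most $t$ insertions. Junnila, Laihonen and Lehtil\"a showed that two copies are likely to suffice when $q$ grows and $n$ and $t$ are fixed. We determine how the four parameters trade against each other. For fixed $N$, a uniformly random word is determined with probability tending to one if and only if $t=o((qn)^{1-1/N})$. For fixed $q$, $t/n\to\tau\in(0,q-1)$, $N\to\infty$ and $N=O(\log n)$, we obtain asymptotically exact answers in terms of $\lambda=qn\bigl(2t/((q-1)n+t)\bigr)^N$. If $\lambda$ is bounded, then the binary logarithm of the number of candidates for a random word is asymptotically Poisson with mean $\lambda$. If $\lambda\to0$, then a polynomial-time decoder recovers almost every word with high probability. If $\lambda\to\infty$, then the optimal redundancy of a code is $(1+o(1))\lambda$ bits. In the same range we also find the threshold for the worst transmitted word, which is more than twice the threshold for a random word.
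\end{abstract}

\section{Introduction}\label{SecIntro}

\textit{Levenshtein's sequence reconstruction problem} \cite{Lev1,Lev2} asks how many erroneous copies of a word are needed for recovering it. A word $\bx$ of length $n$ is sent through $N$ channels, and in this paper each channel inserts at most $t$ symbols into it. The receiver sees the output words $Y=(\by_1,\dots,\by_N)$ and forms the list $T(Y)$ of all words which could have produced them. For example, let $\bx=010$ and $t=1$. The output words $0110$ and $1010$ leave the list $\{010,110\}$. If a third channel outputs $0010$, then only $\bx$ remains.

The problem is motivated by DNA-based and other polymer-based memories, where reading produces many noisy copies of a strand and the alphabet is often non-binary \cite{JLL}. For insertions, the worst case has been studied for unique reconstruction \cite{Lev2,Sala}, for lists \cite{AY} and for code design \cite{CKNY}. When $t$ is proportional to $n$, the worst case requires exponentially many channels. It is therefore natural to ask how many channels are needed when the output words are random.

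We use the following notation. The set $\{i,i+1,\dots,j\}$ is denoted by $[i,j]$, and $\Z_q^n$ is the set of words of length $n$ over the alphabet $\Z_q$, where $q\ge2$. The length of $\bz$ is $|\bz|$, and $\bz_{[i,j]}=z_i\cdots z_j$. We write $\bz\preceq\by$ if $\bz$ is a subsequence of $\by$. The set $I_s(\bx)$ consists of the supersequences of $\bx\in\Z_q^n$ of length $n+s$. Its size does not depend on $\bx$ (see \cite{Lev2}):
\[
|I_s(\bx)|=V_q(n+s,s),\qquad\text{where } V_q(m,s)=\sum_{i=0}^s\binom mi(q-1)^i .
\]
The \textit{redundancy} of a code $C\subseteq\Z_q^n$ is $\log_2(q^n/|C|)$. An event holds \textit{with high probability} if its probability tends to $1$.

Our model is that of \cite[Section~6]{JLL}. The \textit{output words} $\by_1,\dots,\by_N$ are independent and uniformly distributed on the ball $I_0(\bx)\cup\dots\cup I_t(\bx)$, and
\[
T(Y)=\{\bz\in\Z_q^n\mid \bz\preceq\by_j\text{ for all }j\in[1,N]\}.
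\]
All our results and proofs remain valid if the output words are instead uniform on $I_t(\bx)$. As all balls have the same size, all words of $T(Y)$ have the same likelihood. Hence the list contains all the information that the output words give about $\bx$.

Random output words have been considered for substitution errors in \cite{JLLlist,WYZ}. For discrete memoryless channels, the required number of copies was studied in \cite{Lev1} and the achievable rates in \cite{RW}. For insertions, the papers \cite{JLLpatterns,JLLP} count error patterns instead of output words, and \cite{CDR} determines the list-decoding capacity for one binary output word. In \textit{trace reconstruction} \cite{BKKM,HPPZ,BVW} the errors are independent, so an output word is weighted by the number of ways in which it arises. That distribution differs from ours, and we make no claims about it.

The two results closest to ours are the following. The first one solves the worst case.

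\begin{theorem}[\cite{Lev2}]\label{ThmLev}
The maximum of $|I_t(\bx)\cap I_t(\bz)|$ over distinct $\bx,\bz\in\Z_q^n$ is
\[
\sum_{i=0}^{t-1}\binom{n+t}{i}(q-1)^i\bigl(1-(-1)^{t-i}\bigr).
\]
\end{theorem}

For $t\ge2$ this number grows with $q$. For random output words, a large alphabet has the opposite effect.

\begin{theorem}[{\cite[Section~6]{JLL}}]\label{ThmJLL}
If $n$, $t$ and $N\ge2$ are fixed, then $P(|T(Y)|=1)\to1$ as $q\to\infty$.
\end{theorem}

We first find the extent of this phenomenon. For fixed $N$ and a uniformly random $\bx$, the probability of $|T(Y)|>1$ is of order $\min\{1,t^N/(qn)^{N-1}\}$ for all $q$, $n$ and $t$ (Theorem~\ref{ThmAll}).

Our main results concern a linear number of insertions, that is, sequences of parameters for which
\begin{equation}\tag{L}\label{L}
q\text{ is fixed},\quad n\to\infty,\quad t/n\to\tau\in(0,q-1),\quad N\to\infty\quad\text{and}\quad N=O(\log n).
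\end{equation}
For $\tau>q-1$ exponentially many channels are needed (Remark~\ref{RemSuper}). Denote
\begin{equation}\label{EqParam}
\rho=\frac{2t}{(q-1)n+t},\qquad \beta=\frac{2\sqrt{(q-1)nt}}{(q-1)n+t}\qquad\text{and}\qquad\lambda=qn\rho^N .
\end{equation}
Under \eqref{L} we prove the following.
\begin{itemize}
\item For a uniformly random $\bx$, the variable $\log_2|T(Y)|$ is asymptotically Poisson with mean $\lambda$ if $\lambda$ is bounded, and it is $(1+o(1))\lambda$ with high probability if $\lambda\to\infty$ (Theorem~\ref{ThmList}). Thus the threshold for unique reconstruction is $N=\ln(qn)/\ln(1/\rho)$, with a window of bounded width.
\item For the worst word $\bx$, the threshold is $(1+o(1))\ln n/\ln(1/\beta)$ (Theorem~\ref{ThmWorst}). This is more than twice as large, since $\beta^2>\rho$.
\item If $\lambda\to\infty$, then reliable reconstruction is possible with $(1+o(1))\lambda$ bits of redundancy, and this is optimal (Theorem~\ref{ThmCodes}).
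\item If $\lambda\to0$, then a polynomial-time algorithm recovers a uniformly random word with high probability (Theorem~\ref{ThmAlg}).
\end{itemize}
For instance, let $q=4$ and $t=n$. Then the threshold is $\log_2(4n)$ channels for a random word and about $4.82\log_2n$ channels for the worst word. Below the first threshold, each additional channel asymptotically halves the optimal redundancy.

The paper is organized as follows. In Section~\ref{SecBlocks}, we replace the output words by words with independent blocks, and describe the containment of a second word by a random walk. In Section~\ref{SecDetours}, we cut the wrong candidates into local pieces and estimate the number of such pieces. Section~\ref{SecAll} treats arbitrary alphabet sizes. Sections~\ref{SecList}, \ref{SecCodes} and~\ref{SecAlg} treat list sizes, codes and decoding under \eqref{L}. Section~\ref{SecConclusion} concludes the paper.

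\section{Output words with independent blocks}\label{SecBlocks}

Every supersequence of $\bx\in\Z_q^n$ factors uniquely into \textit{blocks} $\bb_1\cdots\bb_n\bb_{n+1}$ such that, for $k\le n$, the block $\bb_k$ ends with $x_k$ and has no other occurrence of $x_k$. We write $\by\sqsubseteq\by'$ if every block of $\by$ is a subsequence of the corresponding block of $\by'$.

For $0<r<1$, let
\[
\omega=\frac{r}{1+(q-1)r},\qquad u=\frac r{1+r},\qquad \rho=2u,\qquad\beta=\frac{2\sqrt r}{1+r}.
\]
When $r=t/((q-1)n)$, this agrees with \eqref{EqParam}. An \textit{$r$-word} of $\bx$ is a random supersequence whose blocks are generated independently, symbol by symbol. In block $k\le n$, each symbol other than $x_k$ is drawn with probability $\omega$, and $x_k$ is drawn with the remaining probability $\omega/r$, which ends the block. In the last block, each symbol is drawn with probability $\omega$, and the word ends with probability $1-q\omega$. The first $n$ blocks have mean length $1+(q-1)r$. A given supersequence $\by$ has probability
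\begin{equation}\label{EqWeight}
r^{-n}(1-q\omega)\,\omega^{|\by|}.
\end{equation}
In particular, an $r$-word conditioned to have length $n+s$ is uniform on $I_s(\bx)$. We define $T(Y)$ for $r$-words exactly as for output words.

An event is \textit{increasing} if it is preserved when the words $\by_j$ are replaced by supersequences. The following lemma transfers such events between the two models.

\begin{lemma}\label{LemCouple}
Let $\bx\in\Z_q^n$.
\begin{itemize}
\item[(i)] There are random words $\by^{(0)}\sqsubseteq\by^{(1)}\sqsubseteq\cdots$ such that $\by^{(s)}$ is uniform on $I_s(\bx)$.
\item[(ii)] If $t\ge1$ and $r=2t/((q-1)n)<1$, then the probability of an increasing event for $N$ output words is at most $10^N$ times its probability for $N$ independent $r$-words.
\item[(iii)] Assume \eqref{L} and let $r^\pm=t/((q-1)n)\pm n^{-1/3}$. There are independent triples $(\by_j^-,\by_j,\by_j^+)$, $j\in[1,N]$, consisting of an $r^-$-word, an output word and an $r^+$-word, such that $\by_j^-\sqsubseteq\by_j\sqsubseteq\by_j^+$ for all $j$ with high probability, uniformly in $\bx$.
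\end{itemize}
\end{lemma}
\begin{proof}
(i) Given the block lengths of an $r$-word, the inserted symbols are independent and uniform among their allowed values. Hence it suffices to couple the block lengths. These are independent geometric variables, and thus log-concave. Efron's theorem \cite{Efron} states that, for independent log-concave integer variables, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. By Strassen's theorem \cite{Strassen}, distributions ordered in this way have a coordinatewise ordered coupling. This proves (i). Both an output word and an $r$-word can now be obtained by choosing a member of the chain at an independent random index.

(ii) The number $G$ of inserted symbols in the first $n$ blocks has mean $2t$ and variance $2t+4t^2/n$. Thus $\E G^2\le10t^2$, and the Paley--Zygmund inequality gives $P(G\ge t)\ge1/10$. Hence, with probability at least $10^{-N}$, all $N$ $r$-words have at least $t$ insertions. Conditioned on this, they dominate the output words by (i).

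(iii) The number of insertions in an $r^\pm$-word has mean $t\pm(q-1)n^{2/3}+O(1)$ and variance $O(n)$. Appending a symbol shows that $|I_{s+1}(\bx)|\ge q|I_s(\bx)|$, and therefore
\begin{equation}\label{EqLength}
P(|\by_j|\le n+t-k)\le q^{-k}.
\end{equation}
By Chebyshev's inequality, the three indices for channel $j$ are in the wrong order with probability $O(n^{-1/3})=o(1/N)$.
\end{proof}

We denote $Y^\pm=(\by_1^\pm,\dots,\by_N^\pm)$. Notice that under \eqref{L}, replacing $t/((q-1)n)$ by $r^\pm$ changes $\lambda$ and $\beta^N$ only by a factor $1+o(1)$.

Next, let $\by$ be an $r$-word of $\bx$ and let $\bz$ be any word. Scan $\by$ from left to right, and record the lengths $(k,h)$ of the longest prefixes of $\bx$ and $\bz$ which are subsequences of the scanned part. This gives the \textit{path} of $\bz$ in $\by$. It starts at $(0,0)$ and has \textit{horizontal} steps $(1,0)$, \textit{vertical} steps $(0,1)$ and \textit{diagonal} steps $(1,1)$. A diagonal step to $(k,h)$ takes place at the last symbol of block $k$, and we say that it \textit{matches} $z_h$ to $x_k$. We have $\bz\preceq\by$ if and only if the path reaches $(n,|\bz|)$. The path is a Markov chain with the following moves from $(k,h)$.
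\begin{itemize}
\item If $k<n$, $h<|\bz|$ and $x_{k+1}=z_{h+1}$, then the step is diagonal.
\item If $k<n$, $h<|\bz|$ and $x_{k+1}\ne z_{h+1}$, then the step is vertical with probability $u$, and otherwise horizontal.
\item If $k<n$ and $h=|\bz|$, then the step is horizontal.
\item If $k=n$ and $h<|\bz|$, then the step is vertical with probability $\omega/(\omega+1-q\omega)=r$, and otherwise the path dies.
\end{itemize}

\begin{lemma}\label{LemWalk}
Consider the paths of $\bz$ in $N$ independent $r$-words, each stopped at its first visit to a set $A$ of points. Let $D$ be the total number of horizontal steps minus the total number of vertical steps, and let $S$ be the total number of non-diagonal steps. Then
\[
\E\bigl[r^{D/2}\beta^{-S};\ \text{all paths reach }A\bigr]\le1 .
\]
\end{lemma}
\begin{proof}
By independence, we may assume that $N=1$. We have $(1-u)r^{1/2}+ur^{-1/2}=\beta$ and $r^{1/2}\le\beta$. Hence $r^{D/2}\beta^{-S}$, set to zero when the path dies, is a nonnegative supermartingale. The claim follows by optional stopping.
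\end{proof}

We now identify the words which are the hardest to exclude. A word $\bz$ is a \textit{twin} of $\bx$ if $\bx=\bp\bv\bs$ and $\bz=\bp\bv'\bs$, where $\bv=cdcd\cdots$ and $\bv'=dcdc\cdots$ have the same length $m\ge1$ and $c\ne d$. We say that the twin has \textit{start} $|\bp|+1$ and \textit{width} $m$. Such pairs are familiar from single-error reconstruction codes \cite{CKNY}, and inequality \eqref{EqPair} below is a weighted form of Theorem~\ref{ThmLev}. What we need in addition is a uniform gap between twins and all other words. Let
\[
\rho_1=\max\Bigl\{r,\ u(1+3u-2u^2),\ u(1+\rho),\ \frac{3r\rho}{1+2r}\Bigr\}.
\]
Since $u<1/2$, we have $\rho_1<\rho$.

\begin{lemma}\label{LemTwin}
Let $\by$ be an $r$-word of $\bx\in\Z_q^n$, and let $\bx$, $\bz$ and $\bz'$ be distinct.
\begin{itemize}
\item[(i)] If $\bz$ is a twin of $\bx$, then $P(\bz\preceq\by)=\rho$.
\item[(ii)] If $|\bz|\ge n$ and $\bz$ is not a twin of $\bx$, then $P(\bz\preceq\by)\le\rho_1$.
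\item[(iii)] If $|\bz|=|\bz'|=n$, then $P(\bz\preceq\by,\ \bz'\preceq\by)\le\rho_1$.
\item[(iv)] If $|\bz|=|\bz'|=n+1$, then $P(\bz\preceq\by,\ \bz'\preceq\by)\le r\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu(\bz_1,\dots,\bz_k)$ be the sum of $(1-q\omega)\omega^{|\by|}$ over the common supersequences $\by$ of the listed words. By \eqref{EqWeight}, we have $\mu(\bz)=r^{|\bz|}$, and the probabilities in the claim are $r^{-n}\mu(\bx,\bz)$ and $r^{-n}\mu(\bx,\bz,\bz')$. Omitting a word from the list cannot decrease $\mu$. This already gives (ii) for $|\bz|>n$.

Suppose that the listed words are nonempty and have $m$ different first symbols. By considering the first occurrence of any of these symbols in $\by$, we obtain
\begin{equation}\label{EqRec}
\mu(\bz_1,\dots,\bz_k)=\frac{r}{1+(m-1)r}\sum_c\mu(\bz_1^c,\dots,\bz_k^c).
\end{equation}
Here $c$ runs over the $m$ first symbols, $\bz^c$ is $\bz$ with its first symbol removed if that symbol is $c$, and the coefficient equals $\omega/(1-(q-m)\omega)$. In particular, a common prefix $\bp$ contributes the factor $r^{|\bp|}$, and we discard common prefixes below.

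Let $\bx=c\bv$ and $\bz=d\bw$ have length $n$, with $c\ne d$. Then
\begin{equation}\label{EqPair}
\mu(\bx,\bz)=u\bigl(\mu(\bv,\bz)+\mu(\bx,\bw)\bigr)\le\rho r^n .
\end{equation}
Applied to $\bz$ and $\bz'$, this gives (iv). Equality holds in \eqref{EqPair} if $\bv\preceq\bz$ and $\bw\preceq\bx$, and these two conditions hold for twins. This gives (i). Conversely, the two conditions imply that the words are twins. Indeed, let $m$ be the last coordinate in which they differ. After the common suffix is cancelled, the conditions force $\bx_{[2,m]}=\bz_{[1,m-1]}$ and $\bz_{[2,m]}=\bx_{[1,m-1]}$.

For the rest of (ii), we may therefore assume by symmetry that $\bw\not\preceq\bx$. Write $\bx=\bp c'\bs$ and $\bw=\bp d'\bs'$ with $c'\ne d'$. The words $\bs$ and $d'\bs'$ are distinct and have the same length. By \eqref{EqRec} and \eqref{EqPair},
\[
\mu(\bx,\bw)=r^{|\bp|}u\bigl(\mu(\bs,d'\bs')+\mu(c'\bs,\bs')\bigr)\le u(\rho/r+1)r^n=u(3-2u)r^n .
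\]
Hence $\mu(\bx,\bz)\le u(1+3u-2u^2)r^n$.

Finally, consider three distinct words of length $n$. If they have two different first symbols, then \eqref{EqRec} and \eqref{EqPair} give $\mu\le u(\rho+1)r^n$. If they have three, then every term of \eqref{EqRec} contains two distinct words of length $n$, and $\mu\le3r\rho\,r^n/(1+2r)$. This proves (iii).
\end{proof}

\section{Cutting the candidates into detours}\label{SecDetours}

A union bound over all candidates is too weak for a typical word $\bx$, because one local ambiguity can create many candidates. Therefore, we count local pieces of candidates, as is done with the error events of convolutional codes \cite{Viterbi}. In this section, $Y$ consists of $N$ independent $r$-words of $\bx$.

Consider a triple $(i,\ell,\bw)$, where $0\le i\le i+\ell\le n$ and $\bw$ is a word different from $\bv=\bx_{[i+1,i+\ell]}$. The \textit{word of the triple} is $\bx_{[1,i]}\,\bw\,\bx_{[i+\ell+1,n]}$. Let the longest common subsequence of $\bv$ and $\bw$ have length $\ell-a=|\bw|-b$. The \textit{gain} of the triple is $g=|\bw|-\ell=b-a$. The triple is a \textit{detour} of $Y$ if all $N$ paths of its word pass through $(i+\ell,i+|\bw|)$, and no diagonal step between $(i,i)$ and this point belongs to all of them. The word of a detour is a common subsequence of $Y$.

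\begin{lemma}\label{LemDecomp}
Different detours have different words. If $|T(Y)|>1$, then there is a detour with $g\ge0$. Moreover, for every $\zeta>0$,
\[
|T(Y)|\le\prod_{\text{detours}}(1+\zeta^{g}).
\]
\end{lemma}
\begin{proof}
Let $\bz$ be a common subsequence of $Y$. The diagonal steps shared by all its paths cut the paths into pieces. Consider a nonempty piece from $(i,h)$ to $(i+\ell,h')$, and let $\bw=\bz_{[h+1,h']}$. At the beginning of the piece, exactly $i$ blocks of every $\by_j$ have been scanned. Furthermore, either $z_{h'+1}=x_{i+\ell+1}$, or both $\bz$ and $\bx$ end with this piece. Hence the word of $(i,\ell,\bw)$ makes the same steps from $(i,i)$ as $\bz$ makes in the piece, and $(i,\ell,\bw)$ is a detour.

The word $\bz$ is determined by the set of these detours, and their gains add up to $|\bz|-n$. This gives the last two claims. The first one holds because a detour is the only nonempty piece of its own word.
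\end{proof}

If a detour is long but has few non-diagonal steps, then $\bv$ has to resemble a shift of itself. We measure this with the self-matchings of \cite{HS}. A \textit{self-matching} of size $m$ in $\bv\in\Z_q^\ell$ consists of indices $i_1<\dots<i_m$ and $i'_1<\dots<i'_m$ such that $i_k<i'_k$ and $v_{i_k}=v_{i'_k}$ for all $k$. Let $\kappa(\bv)$ be $\ell$ minus the largest size of a self-matching.

\begin{lemma}\label{LemDetour}
For every $\bx$, the probability that $(i,\ell,\bw)$ is a detour is at most
\[
r^{Ng/2}\beta^{\max\{N(a+b),\,\kappa(\bv)\}} .
\]
\end{lemma}
\begin{proof}
We apply Lemma~\ref{LemWalk} with $A=\{(i+\ell,i+|\bw|)\}$, so that $D=-Ng$. The diagonal steps of each path after $(i,i)$ give a common subsequence of $\bv$ and $\bw$. Hence $S\ge N(a+b)$.

It remains to show that $S\ge\kappa(\bv)$ for a detour. The difference $\ell-|\bw|$ is at most the number of horizontal steps of the first path, and every symbol of $\bw$ left unmatched by some path accounts for a vertical step. Therefore, at least $\ell-S$ symbols of $\bw$ are matched in all paths. For each of them, take the smallest and the largest position of $\bv$ to which it is matched. These positions differ, since no diagonal step is shared by all paths. Both positions increase strictly from one symbol to the next. Thus they form a self-matching of size at least $\ell-S$.
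\end{proof}

The next lemma sums such bounds for a random transmitted word.

\begin{lemma}\label{LemSum}
For every $\gamma\in(0,1)$ there are $\eps_0\in(0,1)$ and $K_0$, depending only on $\gamma$, such that a uniformly random $\bx\in\Z_q^n$ satisfies
\[
\E\sum_{(i,\ell,\bw)}\gamma^{\kappa(\bv)}\eps_0^{\,a+b}q^{-b}\le K_0n .
\]
\end{lemma}
\begin{proof}
Two given index sequences of length $m$ form a self-matching of a uniformly random $\bv\in\Z_q^\ell$ with probability at most $q^{-m}$, since each $v_{i'_k}$ has to repeat an earlier symbol. Thus $P(\kappa(\bv)\le k)\le\binom\ell k^2q^{k-\ell}$. For $k=\lfloor\ell/20\rfloor$ we have $\binom\ell k\le2^{0.29\ell}$, and hence
\begin{equation}\label{EqKappa}
P(\kappa(\bv)\le\ell/20)\le2^{-\ell/3}\qquad\text{and}\qquad\E\gamma^{\kappa(\bv)}\le\gamma^{\ell/20}+2^{-\ell/3}.
\end{equation}
For a given $\bv$, at most $\binom\ell a\binom{\ell+b}bq^b$ words $\bw$ have the parameters $a$ and $b$. Consequently, for $0<\eps<1$,
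\begin{equation}\label{EqCount}
\sum_{\bw}\eps^{a+b}q^{-b}\le(1+\eps)^\ell(1-\eps)^{-\ell-1}.
\end{equation}
If $\eps=\eps_0$ is small enough, then the product of this bound and $\gamma^{\ell/20}+2^{-\ell/3}$ is summable over $\ell$. There are at most $2n$ choices for $i$.
\end{proof}

\section{The number of tolerable insertions for every alphabet size}\label{SecAll}

We can now determine, up to a factor depending only on $N$, the probability that reconstruction fails.

\begin{theorem}\label{ThmAll}
There is an absolute constant $K$ with the following property. Let $q\ge2$ and $n,t,N\ge1$, and let $\bx$ be uniformly random in $\Z_q^n$. Then
\[
K^{-N}\min\Bigl\{1,\frac{t^N}{(qn)^{N-1}}\Bigr\}\le P(|T(Y)|>1)\le K^N\frac{t^N}{(qn)^{N-1}} .
\]
The lower bound holds also for every fixed $\bx$. In particular, for fixed $N$ and random $\bx$, we have $P(|T(Y)|=1)\to1$ if and only if $t=o((qn)^{1-1/N})$.
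\end{theorem}
\begin{proof}
For the upper bound, let $r=2t/((q-1)n)\le4t/(qn)$ and $\delta=q(16r)^N$. Take $\eps_0$ and $K_0$ from Lemma~\ref{LemSum} with $\gamma=1/2$. If $\delta>\eps_0^2$, then the claimed upper bound exceeds $1$ for large $K$. Hence we may assume that $\delta\le\eps_0^2$, and so $2\beta\le4\sqrt r<1$.

A triple with $g\ge0$ has $b\ge a$ and $b\ge1$. By Lemma~\ref{LemDetour}, it is a detour of $N$ independent $r$-words with probability at most
\[
r^{N(b-a)/2}\,2^{-\kappa(\bv)}(4\sqrt r)^{N(a+b)}\le2^{-\kappa(\bv)}\delta^bq^{-b}\le\delta\eps_0^{-2}\,2^{-\kappa(\bv)}\eps_0^{\,a+b}q^{-b}.
\]
Lemmas~\ref{LemDecomp}, \ref{LemSum} and~\ref{LemCouple}(ii) now give $P(|T(Y)|>1)\le10^NK_0\eps_0^{-2}n\delta$, as required.

For the lower bound, fix $\bx$. By \eqref{EqLength}, we lose at most a factor $2^N$ by assuming that every channel makes exactly $t$ insertions. By Lemma~\ref{LemCouple}(i), we may then decrease $t$. Observe that $|T(Y)|>1$ whenever $Y$ has a nonconstant common subsequence of length $n+1$. If $(q-1)n<4$, then we take $t=1$. In this case $|I_1(\bx)|\le7$, and all output words equal the same nonconstant word with probability at least $7^{-N}$.

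Otherwise, we replace $t$ by $\min\{t,\lfloor(q-1)n/4\rfloor\}$, which is at least $\min\{t,qn/16\}$. Now $r=2t/((q-1)n)\le1/2$. There are $M\ge(q-1)(n+1)\ge qn/2$ nonconstant words in $I_1(\bx)$. Let $X$ be the number of those which are common subsequences of $Y$. Each of the $M$ words is contained in $\by_j$ with probability
\[
\nu=\frac{V_q(n+t,t-1)}{V_q(n+t,t)}\ge\frac{t}{t+(q-1)(n+1)}\ge\frac r5 .
\]
By Lemmas~\ref{LemCouple}(ii) and~\ref{LemTwin}(iv), two of them are both contained in $\by_j$ with probability at most $10r\rho\le500\nu^2$. Therefore,
\[
P(X>0)\ge\frac{(\E X)^2}{\E X^2}\ge\frac12\min\{M\nu^N,500^{-N}\},
\]
and the lower bound follows.
\end{proof}

\section{The list size for a linear number of insertions}\label{SecList}

From now on we assume \eqref{L}. We show that, for a random word, the list size is governed by twins which survive almost independently, each of them doubling the list.

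In the next two lemmas, $Y$ consists of $N$ independent $r$-words, where $r$ is $r^-$ or $r^+$, and $\rho$, $\rho_1$, $\beta$ and $\lambda$ are computed from this $r$. Since $r$ converges to a number in $(0,1)$, the quantities $\rho$, $\beta$ and $\rho_1/\rho$ are bounded away from $0$ and $1$.

A twin $\bz$ of $\bx$ is \textit{short} if it has width at most $N$ and start $i\le n-2N+1$. Its \textit{window} is $J=[i,i+2N-1]$. It is \textit{active} if, in every $\by_j$, the word $\bz_J$ is a subsequence of the concatenation of the blocks indexed by $J$. Let $Z$ be the number of active short twins, and let $Z'$ be the number of pairs of them whose windows intersect. The changes made by active twins with disjoint windows can be combined freely, and hence
\begin{equation}\label{EqLower}
|T(Y)|\ge2^{Z-Z'}.
\end{equation}
At most $q+N$ short twins have a given start. Thus there are $O(nN^3)$ pairs with intersecting windows, and Lemma~\ref{LemTwin}(iii) gives, for every $\bx$,
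\begin{equation}\label{EqOverlap}
\E[Z'\mid\bx]=O(nN^3\rho_1^N)=o(\lambda).
\end{equation}

\begin{lemma}\label{LemZ}
For a uniformly random $\bx$ we have $\E Z=(1-o(1))\lambda$. Moreover, there is a set of $o(2^{-\lambda}q^n)$ exceptional words such that, uniformly over all other words $\bx$,
\begin{itemize}
\item[(i)] if $\lambda=O(1)$, then the total variation distance between $Z$ and the Poisson distribution with mean $\lambda$ tends to $0$;
\item[(ii)] if $\lambda\to\infty$, then $Z/\lambda\to1$ in probability.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\bx$ and a short twin $\bz$ with window $J=[i,e]$, and let $\bv=\bx_{[i+N,e]}=\bz_{[i+N,e]}$. Consider one $r$-word $\by$. Suppose that $\bz\preceq\by$, but $\bz_J$ is not contained in the blocks indexed by $J$. We claim that the path of $\bz$ has at least $\kappa(\bv)$ vertical steps.

At the end of block $e$, the path is at a point $(e,e')$ with $e'<e$. Before that, it has not visited any point $(k,k)$ with $k\ge i+N$, since from such a point all steps would be diagonal. Hence, whenever this part of the path matches $z_h$ to $x_k$ with $h\ge i+N$, we have $h<k\le e$. These pairs form a self-matching of $\bv$. Every other $h\in[i+N,e]$ has either been passed by a vertical step or exceeds $e'$. As the path ends at $(n,n)$, it makes at least $e-e'$ further vertical steps. This proves the claim.

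By Lemma~\ref{LemWalk} with $A=\{(n,n)\}$, the above event has probability at most $\beta^{\kappa(\bv)}$. Together with Lemma~\ref{LemTwin}(i), this yields
\[
\rho^N\bigl(1-N\beta^{\kappa(\bv)}/\rho\bigr)\le P(\bz\text{ is active}\mid\bx)\le\rho^N .
\]
For a random $\bx$, the expected number of twins with a given start and width $m$ is $(q-1)q^{1-m}$, and
\begin{equation}\label{EqTwins}
\sum_{m\ge1}(q-1)q^{1-m}=q .
\end{equation}
The word $\bv$ is independent of $\bx_{[i,i+N-1]}$, and $\E\beta^{\kappa(\bv)}=o(1/N)$ by \eqref{EqKappa}. Therefore, $\E Z=(1-o(1))qn\rho^N$.

Let $f(\bx)=\E[Z\mid\bx]$, and call $\bx$ exceptional if $|f(\bx)-\E Z|>\lambda/N$. Changing one symbol of $\bx$ changes $f$ by at most $c=2N(q+N)\rho^N$. By the bounded differences inequality \cite{McD}, the fraction of exceptional words is at most
\begin{equation}\label{EqExc}
2\exp\bigl(-2(\lambda/N)^2/(nc^2)\bigr)=2\exp\bigl(-\Omega(n/N^6)\bigr).
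\end{equation}
This is $o(2^{-\lambda})$, since $n/N^6\to\infty$ and $\lambda=o(n/N^6)$.

Fix a non-exceptional $\bx$, so that $f(\bx)=(1+o(1))\lambda$. Whether a twin is active depends only on the blocks in its window. Hence the variance of $Z$ is at most $f(\bx)+2\E[Z'\mid\bx]=O(\lambda)$, which gives (ii). For (i), call two twins neighbours if their windows intersect. By \cite[Theorem~1]{AGG}, the total variation distance between $Z$ and the Poisson distribution with mean $f(\bx)$ is at most $2(b_1+b_2)$. Here $b_1$ is the sum, over ordered pairs of neighbours, of the product of their probabilities of being active, and $b_2$ is the expected number of ordered pairs of distinct active neighbours. We have $b_1=O(nN^3\rho^{2N})=o(\lambda)$, and $b_2=o(\lambda)$ by \eqref{EqOverlap}.
\end{proof}

The following lemma shows that all other detours together have a negligible effect on the list size.

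\begin{lemma}\label{LemRest}
Let $\bx$ be uniformly random, $\zeta=r^{-3N/2}$ and $W=\sum_{\text{detours}}\log_2(1+\zeta^g)$. Then $W\le Z+R$, where $R\ge0$ and $\E R=o(\lambda)$.
\end{lemma}
\begin{proof}
A detour whose word is a twin contributes $1$ to $W$. By Lemma~\ref{LemDecomp}, the number of such detours is at most the number of twins in $T(Y)$. The latter number is at least $Z$, and its expectation is at most $\lambda$ by Lemma~\ref{LemTwin}(i) and \eqref{EqTwins}. By Lemma~\ref{LemZ}, its excess over $Z$ has expectation $o(\lambda)$.

Fix $\eta\in(0,1)$ so small that $\rho_1^{1-\eta}/\rho$ is bounded away from $1$ from below. Consider a triple with $g\ge0$ whose word is not a twin. By Lemmas~\ref{LemTwin}(ii) and~\ref{LemDetour}, it is a detour with probability at most
\[
\min\bigl\{\rho_1^N,\ \beta^{(N(a+b)+\kappa(\bv))/2}\bigr\}\le\rho_1^{(1-\eta)N}\beta^{\eta(N(a+b)+\kappa(\bv))/2},
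\]
and it then contributes at most $1+g\log_2\zeta=O(N)2^b$.

A triple with $g<0$ contributes at most $2\zeta^g$. Since $\zeta^gr^{Ng/2}=r^{-Ng}\le\rho_1^N$, Lemma~\ref{LemDetour} bounds its expected contribution by $2\rho_1^N\beta^{(N(a+b)+\kappa(\bv))/2}$.

In both cases the expected contribution, given $\bx$, is at most
\[
O(N)\,\rho_1^{(1-\eta)N}\,\beta^{\eta\kappa(\bv)/2}\bigl(2q\beta^{\eta N/2}\bigr)^{a+b}q^{-b}.
\]
As $2q\beta^{\eta N/2}\to0$, Lemma~\ref{LemSum} bounds the expected total by $O(nN\rho_1^{(1-\eta)N})=o(\lambda)$.
\end{proof}

We return to the output words and to the parameters \eqref{EqParam}.

\begin{theorem}\label{ThmList}
Assume \eqref{L}, and let $\bx$ be uniformly random in $\Z_q^n$.
\begin{itemize}
\item[(i)] If $\lambda=O(1)$, then for every fixed integer $k\ge0$,
\[
P(|T(Y)|=2^k)=\exp(-\lambda)\frac{\lambda^k}{k!}+o(1).
\]
\item[(ii)] If $\lambda\to\infty$, then $\lambda^{-1}\log_2|T(Y)|\to1$ in probability.
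\end{itemize}
In particular, $P(T(Y)=\{\bx\})=\exp(-\lambda)+o(1)$.
\end{theorem}
\begin{proof}
For both $Y^-$ and $Y^+$, inequalities \eqref{EqLower} and \eqref{EqOverlap} and Lemmas~\ref{LemDecomp} and~\ref{LemRest} give
\[
Z-Z'\le\log_2|T(Y^\pm)|\le Z+R,\qquad\E(Z'+R)=o(\lambda).
\]
If $\lambda=O(1)$, then $Z$ is bounded in probability and $|T(Y^\pm)|$ is an integer, so $|T(Y^\pm)|=2^Z$ with high probability. Thus Lemma~\ref{LemZ} gives both claims for $Y^\pm$.

By Lemma~\ref{LemCouple}(iii), we have $T(Y^-)\subseteq T(Y)\subseteq T(Y^+)$ with high probability. This proves (ii). In (i), the sizes of the two outer lists are ordered and have asymptotically the same distribution. Hence they are equal with high probability, and (i) follows.
\end{proof}

Repetitive words need more channels. The reason is that different paths can stay on different diagonals at no cost, so a loss in one place can be repaid far away.

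\begin{theorem}\label{ThmWorst}
Assume \eqref{L}.
\begin{itemize}
\item[(i)] If $n\beta^N\to0$, then $P(T(Y)=\{\bx\})\to1$ uniformly over $\bx\in\Z_q^n$.
\item[(ii)] If $n\beta^N\ge(\ln n)^5$ and $\bx=0101\cdots$, then $P(T(Y)=\{\bx\})\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{LemCouple}(iii), it suffices to consider $r^+$-words in (i) and $r^-$-words in (ii).

(i) At most $(qn^2)^b$ words of $\Z_q^n$ have a longest common subsequence of length $n-b$ with $\bx$. A path of such a word which reaches $(n,n)$ has at least $2b$ non-diagonal steps. By Lemma~\ref{LemWalk}, the expected number of wrong candidates is at most $\sum_{b\ge1}(qn^2\beta^{2N})^b=o(1)$.

(ii) We construct a binary word $\bz$ symbol by symbol, starting with $z_1=0$. Symbols other than $0$ and $1$ do not affect its paths and are ignored. Suppose that $z_h=c$, and that every $\by_j$ has been scanned until $\bz_{[1,h]}$ is completed. The last scanned symbol is $c$. Whether or not it ended a block, the next awaited symbol of $\bx$ is $1-c$. Hence the next binary symbol of $\by_j$ is $c$ with probability $u$, independently of the past and of the other channels. Let $B$ be the number of channels in which this happens. We put $z_{h+1}=c$ if $B>N/2$, and $z_{h+1}=1-c$ otherwise.

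Let $D_j$ be the number of horizontal steps minus the number of vertical steps of the $j$th path. If $z_{h+1}=1-c$, then all paths make a diagonal step. If $z_{h+1}=c$, then the $B$ paths above make a vertical step, and the others make a horizontal step followed by a diagonal one. We perform $m=\lfloor n/3\rfloor$ rounds, during which no path reaches the end of $\bx$.

Let $\pi=P(B>N/2)$. The term $B=\lfloor N/2\rfloor+1$ shows that $\pi=\Omega(\beta^N/N)$. The increments of $D_j$ in different rounds are independent and have second moment $\pi$. By symmetry, their mean is $\E[N-2B;\,B>N/2]/N\le-\pi/N$. Chebyshev's inequality gives
\[
P(D_j\ge0\text{ for some }j)\le N\cdot\frac{N^2}{m\pi}=O\Bigl(\frac{N^4}{n\beta^N}\Bigr)=o(1).
\]
If all $D_j$ are negative, then we continue $\bz$ alternately up to length $n$. All the new steps are diagonal, and hence $\bz\in T(Y)$. Moreover, $\bz\ne\bx$ because $D_j\neq0$.
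\end{proof}

\begin{remark}\label{RemSuper}
A uniformly random word of length $m$ contains a given word of length $n$ with probability $P(\mathrm{Bin}(m,1/q)\ge n)$. If $q$ is fixed and $t/n\to\tau>q-1$, then this and \eqref{EqLength} show that an output word excludes a given candidate with probability $\exp(-\Omega(n))$. Thus exponentially many channels are needed even for a code with two words.
\end{remark}

\section{Codes of optimal redundancy}\label{SecCodes}

When there are too few channels for unique reconstruction in $\Z_q^n$, the remaining ambiguity has to be removed by a code. The next theorem gives the cost of this.

\begin{theorem}\label{ThmCodes}
Assume \eqref{L} and $\lambda\to\infty$, and fix $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] There are codes $C\subseteq\Z_q^n$ of redundancy at most $(1+\eps)\lambda$ such that $P(T(Y)\cap C=\{\bx\})\to1$ uniformly over $\bx\in C$.
\item[(ii)] If $C\subseteq\Z_q^n$ has redundancy at most $(1-\eps)\lambda$, then every decoder recovers a uniformly random codeword with probability $o(1)$.
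\end{itemize}
\end{theorem}
\begin{proof}
(i) Include each word in $C'$ independently with probability $p=2^{-(1+\eps/2)\lambda}$. By Theorem~\ref{ThmList}(ii),
\[
\E\sum_{\bx\in C'}P\bigl(T(Y)\cap C'\ne\{\bx\}\mid\bx,C'\bigr)\le pq^n\bigl(o(1)+p\,2^{(1+\eps/4)\lambda}\bigr)=o(pq^n).
\]
Since $\lambda=o(n)$, we have $|C'|\ge pq^n/2$ with high probability. Hence some $C'$ of at least this size has average failure probability $o(1)$. Let $C$ be the half of $C'$ with the smallest failure probabilities.

(ii) Let $M=2^{(1-\eps/2)\lambda}$. By \eqref{EqExc}, only $o(|C|)$ words are exceptional in Lemma~\ref{LemZ} with $r=r^-$. For the other words, \eqref{EqLower}, \eqref{EqOverlap} and Lemmas~\ref{LemZ}(ii) and~\ref{LemCouple}(iii) give $|T(Y)|\ge M$ with high probability, uniformly in $\bx$.

Let $V$ be the number of possible output words of one channel, which does not depend on $\bx$. By double counting, at most $q^nV^N/M$ tuples $Y$ satisfy $|T(Y)|\ge M$. We may assume that the decoder is deterministic. It then assigns one codeword to each tuple, and that codeword produces the tuple with probability at most $V^{-N}$. Therefore, the probability of success is at most
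\[
o(1)+\frac{q^n}{M|C|}\le o(1)+2^{-\eps\lambda/2}=o(1).\qedhere
\]
\end{proof}

\begin{remark}
As $N$ may grow arbitrarily slowly, the theorem also describes a large constant number of channels. Fix $q$, $\tau\in(0,q-1)$, $\eps>0$ and an allowed error probability in $(0,1)$. For every sufficiently large constant $N$, the optimal redundancy lies between $(1-\eps)qn\rho^N$ and $(1+\eps)qn\rho^N$ for all large $n$. Otherwise, a sequence of counterexamples with $n$ growing fast enough would contradict Theorem~\ref{ThmCodes}.
\end{remark}

\section{Decoding algorithm for insertion errors}\label{SecAlg}

Finding a word of $T(Y)$ means finding a long common subsequence of $N$ words. This problem is NP-hard in general \cite{Maier}, and at our threshold the standard dynamic program takes time $n^{\Theta(\log n)}$. We show that polynomial time suffices for random words all the way down to the threshold. The algorithm is in the spirit of sequential decoding, which was applied to synchronization errors in \cite{Gallager}.

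For a word $\bz$, let $\Phi(\bz)$ be the sum, over $j\in[1,N]$, of the length of the shortest prefix of $\by_j$ which has $\bz$ as a subsequence. If some $\by_j$ does not contain $\bz$, then $\Phi(\bz)=\infty$. Let $L=\lceil K_1\ln n\rceil$, where $K_1$ is a large constant.

\begin{algorithm}
\caption{Decoding insertion errors in $\Z_q^n$}\label{Alg}
\begin{algorithmic}[1]
\Require Output words $\by_1,\dots,\by_N$
\Ensure An estimate of the transmitted word
\State let $\bp$ be the empty word
\While{$|\bp|<n-L$}
\State find $\bw\in\Z_q^L$ minimizing $\Phi(\bp\bw)$
\State append the first symbol of $\bw$ to $\bp$
\EndWhile
\State find $\bw\in\Z_q^L$ minimizing $\Phi(\bp\bw)$
\State \Return $\bp\bw$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmAlg}
Assume \eqref{L} and $\lambda\to0$, and let $\bx$ be uniformly random in $\Z_q^n$. If the constant $K_1$ is large enough in terms of $q$, $\tau$ and the bound on $N/\ln n$, then Algorithm~\ref{Alg} returns $\bx$ with high probability. Its running time is polynomial in $n$.
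\end{theorem}
\begin{proof}
Exhaustive minimization gives the running time $O(q^LNn^2)=n^{O(1)}$.

We use the coupling of Lemma~\ref{LemCouple}(iii). All paths and detours below refer to $Y^+$, and $r=r^+$. Fix $\eta>0$ and $\gamma<1$ such that $\beta r^{-\eta/2}\le\gamma$ for large $n$.

Let $i\in[0,n-L]$, $\bw\in\Z_q^L$, $\bv=\bx_{[i+1,i+L]}$ and $\bz=\bx_{[1,i]}\bw$. If $\bz$ is a common subsequence of $Y^+$, stop its $j$th path when $\bz$ is completed, at the point $(i+L+D_j,i+L)$. Let $S$ be the total number of non-diagonal steps, so that $S\ge\sum_j|D_j|$. We call $(i,\bw)$ \textit{open} if $\bz$ is a common subsequence of $Y^+$ and no diagonal step after $(i,i)$ is shared by all paths. We first establish three properties, each of which holds with high probability.

\medskip\noindent
(a) \textit{There is no detour with $g\ge0$.} Such a detour contributes at least $1$ to the sum $W$ of Lemma~\ref{LemRest}, whereas $\E W=O(\lambda)=o(1)$.

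\medskip\noindent
(b) \textit{Every open pair satisfies $S\ge L/20$ and $\sum_jD_j>\eta S$.} Follow a path from $(i,i)$ until one of its coordinates reaches $i+L$. If it has made $\sigma$ non-diagonal steps, then it has matched at least $L-\sigma$ symbols of $\bw$ to symbols of $\bv$. Thus $S\ge Nb$, where $L-b$ is the length of a longest common subsequence of $\bv$ and $\bw$. Moreover, at least $L-S$ symbols of $\bw$ are matched into $\bv$ by all paths. As in Lemma~\ref{LemDetour}, this gives $S\ge\kappa(\bv)$ for an open pair.

By \eqref{EqKappa}, we may assume that $\kappa(\bv)\ge L/20$ for all $i$. If $\sum_jD_j\le\eta S$, then $r^{\sum_jD_j/2}\beta^{-S}\ge\gamma^{-S}$. By Lemma~\ref{LemWalk}, a given pair violates (b) with probability at most $\gamma^{L/40+Nb/2}$. We sum over $\bw$ using \eqref{EqCount} with $a=b$ and $\eps^2=q\gamma^{N/2}\to0$, and then over $i$. The result is at most $n\gamma^{L/40}\exp(o(L))$, which is $o(1)$ for large $K_1$.

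\medskip\noindent
For the third property, let $e$ and $e+d$ belong to $[0,n]$. If $d\ge0$, let $X_j(e,d)$ be the total length of the blocks of $\by_j^-$ indexed by $[e+1,e+d]$. If $d<0$, let it be minus the total length of the blocks of $\by_j^+$ indexed by $[e+d+1,e]$.

\medskip\noindent
(c) \textit{There is a constant $K_2$, independent of $K_1$, such that for all $e,d_1,\dots,d_N$,}
\[
\sum_jX_j(e,d_j)\ge(1+\tau)\sum_jd_j-\frac\eta2\sum_j|d_j|-K_2\ln n .
\]
Up to its sign, $X_j(e,d)$ is a sum of $|d|$ independent geometric variables with mean $1+\tau+o(1)$. Hence, for a small constant $\theta>0$,
\[
\E\exp\bigl(-\theta(X_j(e,d)-(1+\tau)d+\eta|d|/2)\bigr)\le\exp(-\theta\eta|d|/4).
\]
The sum of the right side over $d\in\Z$ is a constant $K_3$. The channels are independent. By Markov's inequality and a union bound, (c) fails with probability at most $(n+1)K_3^Nn^{-\theta K_2}$, which is $o(1)$ for large $K_2$.

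\medskip
Assume now that (a)--(c) hold and that $\by_j^-\sqsubseteq\by_j\sqsubseteq\by_j^+$ for all $j$. The last relation has the following consequence.
\begin{itemize}
\item[($*$)] If a word is not completed in $\by_j^+$ before the last symbol of block $k$, then the same is true in $\by_j$.
\end{itemize}
Suppose that the algorithm has found $\bp=\bx_{[1,i]}$, and that a minimizer $\bw$ has $w_1\ne x_{i+1}$. As $\Phi(\bx_{[1,i+L]})<\infty$, the word $\bz=\bp\bw$ is a common subsequence of $Y$, and hence of $Y^+$.

If $(i,\bw)$ is open, then ($*$), (c) and (b) give
\[
\Phi(\bz)-\Phi(\bx_{[1,i+L]})\ge\sum_jX_j(i+L,D_j)\ge\frac{\eta S}2-K_2\ln n\ge\frac{\eta L}{40}-K_2\ln n>0
\]
for large $K_1$. This contradicts the choice of $\bw$.

If $(i,\bw)$ is not open, let the first shared diagonal step after $(i,i)$ end at $(k,h)$. Since $w_1\ne x_{i+1}$, it is preceded by a nonempty piece, which is a detour by the proof of Lemma~\ref{LemDecomp}. By (a), we have $k>h$. By ($*$), the word $\bx_{[1,k]}$ is completed in every $\by_j$ no later than $\bz_{[1,h]}$. Hence $\bz'=\bx_{[1,k]}\bz_{[h+1,i+L]}$ satisfies $\Phi(\bz')\le\Phi(\bz)$ and is longer than $\bz$. Its prefix of length $i+L$ begins with $\bp$ and has a smaller value of $\Phi$ than $\bz$, again a contradiction.

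By induction, the loop ends with $\bp=\bx_{[1,n-L]}$. The returned word then belongs to $T(Y)\subseteq T(Y^+)$, and $T(Y^+)=\{\bx\}$ by (a) and Lemma~\ref{LemDecomp}.
\end{proof}

\section{Conclusion}\label{SecConclusion}

We have studied Levenshtein's reconstruction problem for insertion errors when all output words are equally likely.
\begin{itemize}
\item In Section~\ref{SecAll}, we showed that, for a random word and a fixed number $N$ of channels, the number of tolerable insertions is of order $(qn)^{1-1/N}$. Up to constant factors, a larger alphabet helps exactly as much as a greater length.
\item In Sections~\ref{SecList}--\ref{SecAlg}, we showed that under \eqref{L} the quantity $\lambda=qn\rho^N$ determines the list size for a random word, the optimal redundancy, and the threshold for polynomial-time decoding of a random word. For the worst word, the threshold is determined by $n\beta^N$ instead.
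\end{itemize}
Some questions remain open.
\begin{itemize}
\item The codes of Theorem~\ref{ThmCodes} are not explicit, and we have no efficient decoder for them.
\item The running time of Algorithm~\ref{Alg} has a large exponent, and the algorithm does not certify that its output is the only candidate.
\item Our exact results assume a fixed alphabet and do not cover the critical case $t/n\to q-1$.
\end{itemize}

\end{document}
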